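# Training Robust Classifiers to Be Mixed: Sharp Accuracy-Robustness Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing the output probabilities of an accurate network and an adversarially trained network improves the accuracy-robustness trade-off in practice. The improvement has been traced to an observed confidence property of the robust network. We ask whether adversarial training forces this property, and how the mixture compares with the best possible classifier. For two classes, we mix any minimizer of the adversarial cross-entropy at radius $\epsilon$ with weight $\alpha$. Up to the error of the accurate model, its clean error plus $2\alpha-1$ times its robust error is no larger than that of any classifier attacked at radius $2\epsilon$. This holds for every distribution and all $\alpha>\frac12$ at once, and no finite factor is possible against a smaller radius. With $c\ge3$ classes, the cross-entropy can lose a factor of $\frac12(1+\sqrt{c-1})$ however the two outputs are combined. For $c\ge5$, plain mixing matches this factor to within an additive $\frac12$. Applying the logarithmic loss to the robust margin restores the factor one for every $c$.

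## 1 Introduction

Adversarial training (AT) is the standard way to protect a classifier from small, malicious input perturbations (Madry et al., 2018). The protection usually costs clean accuracy, and on some distributions no classifier can avoid this cost (Tsipras et al., 2019). Methods such as TRADES (Zhang et al., 2019) let the user choose a compromise, but each choice needs its own training run.

Bai et al. (2023) proposed to make the choice at inference time. Their "mixed classifier" averages the probabilities of a standard model $g(\cdot)$ and a robust model $h(\cdot)$, with weight $\alpha$ on the latter. They certify it wherever $h(\cdot)$ keeps a margin of $\frac{1-\alpha}{\alpha}$ under attack. They attribute its good performance to a "confidence property": robust networks tend to be confident when they are right under attack and hesitant when they are wrong. Later work makes the weight input-dependent (Bai et al., 2024a) or amplifies the property by post-processing (Bai et al., 2024b).

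In all three works the property is measured rather than derived. Since AT knows nothing about $g(\cdot)$ or $\alpha$, it is unclear why it should produce suitable confidences. Does the AT objective itself guarantee a good mixture, and how good is that mixture compared with a classifier designed for the desired trade-off?

This work answers both questions for arbitrary data distributions. Let $R_r$ denote the error under attacks of radius $r$, and let $f^\alpha$ be the mixed classifier. For two classes, we prove that every minimizer of the adversarial cross-entropy satisfies
$$R_0(f^\alpha)+(2\alpha-1)R_\epsilon(f^\alpha)\le R_0(g)+\inf_f\big[R_0(f)+(2\alpha-1)R_{2\epsilon}(f)\big]\tag{1}$$
for all $\alpha\in(\frac12,1]$. Thus $2\alpha-1$ is the rate at which the mixture exchanges clean errors for robust errors. For $c\ge3$ classes, (1) is false. Even with the best $\alpha$, the infimum must be multiplied by about $\sqrt c/2$, and we prove matching upper and lower bounds. We also show that a different multi-class extension of the binary cross-entropy satisfies (1) for every $c$, and that the radius $2\epsilon$ cannot be reduced.

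We assume no robustness of $g(\cdot)$ and no regularity of the data. Our guarantees concern the training objective and degrade continuously with the excess loss of $h(\cdot)$. They do not assert that a particular optimizer makes this excess small.

## 2 Background and related works

### 2.1 Notations

Fix an $\ell_p$ norm on $\mathbb R^d$ and an attack radius $\epsilon>0$. The closed ball of radius $r$ around $x$ is $B_r(x)$. We write $[c]=\{1,\dots,c\}$, $\mathbb I(\cdot)$ for an indicator, $e_i$ for a standard basis vector, and $u$ for the uniform probability vector on $[c]$.

The data $(X,Y)$ follow an arbitrary Borel distribution on $\mathbb R^d\times[c]$. A *classifier* is a Borel map $f:\mathbb R^d\to[c]$. A *model* is a Borel map $h$ from $\mathbb R^d$ to probability vectors on $[c]$. For $\lambda\in(0,1]$, define
$$R_r(f)=\mathbb P\big[f(x')\ne Y\text{ for some }x'\in B_r(X)\big],$$
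$$T_\lambda(f)=R_0(f)+\lambda R_\epsilon(f),\qquad \mathrm{OPT}_\lambda(r)=\inf_f\big[R_0(f)+\lambda R_r(f)\big].$$
The margin and the robust margin of a model are
$$m_h(x,y)=h_y(x)-\max_{i\ne y}h_i(x),\qquad M_h=\inf_{x'\in B_\epsilon(X)}m_h(x',Y).$$
Events defined by quantifying over a ball are analytic or co-analytic, so they are measurable for the completed distribution.

### 2.2 Related Theory of Adversarial Training and Rejection

Bhagoji et al. (2021) compute the optimal adversarial cross-entropy for two classes, and García Trillos and García Trillos (2025) give dual formulations for many classes. For two classes, Li and Telgarsky (2023) and Frank and Niles-Weed (2024) describe the minimizers of adversarial surrogate risks. The binary, unrestricted case of our Theorem 5 is essentially contained in that work. Recent accuracy-robustness results assume regularity of the distribution or of the Bayes classifier (Morris et al., 2026; Zhang et al., 2026). To our knowledge, no published result compares a mixed classifier built from an AT model with the optimal trade-off.

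Our analysis views $h(\cdot)$ as a classifier with a reject option (Chow, 1970) that hands rejected inputs to $g(\cdot)$, as in Horváth et al. (2022). Without an adversary, margin losses are known to suit multi-class rejection (Ramaswamy et al., 2018), and proper losses are known to be integrals of cost-sensitive errors (Schervish, 1989). The factor two between robust classification and robust detection is due to Tramèr (2022), whose construction we adapt in Lemma 6. The operations in Lemma 4 come from the theory of $k$-submodular functions (Huber and Kolmogorov, 2012).

### 2.3 The Mixed Classifier

The mixed classifier of Bai et al. (2023) predicts the largest coordinate of $(1-\alpha)g(x)+\alpha h(x)$. Following Bai et al. (2024b), we make the output of the standard model one-hot and regard $g(\cdot)$ as a classifier. This gives
$$f^\alpha(x)=\arg\max_{i\in[c]}\big[(1-\alpha)\,\mathbb I(g(x)=i)+\alpha h_i(x)\big],\qquad\alpha\in[0,1].\tag{2}$$
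Ties go to $g(x)$ if it is among the maximizers, and to the smallest index otherwise. We return to soft standard models after Theorem 7.

## 3 Using an Adversarially Trained Model as the Robust Base Model

AT minimizes the adversarial cross-entropy
$$L_{\rm ce}(h)=\mathbb E\Big[-\ln\inf_{x'\in B_\epsilon(X)}h_Y(x')\Big].$$
This loss looks only at the probability of the true class, whereas (2) responds to the margin. We therefore also consider the *margin loss*
$$L_{\rm mar}(h)=\mathbb E\Big[-\ln\frac{1+M_h}{2}\Big].$$
Both losses are convex in $h$ and need one attack per example. When $c=2$, we have $m_h(x,y)=2h_y(x)-1$, so **the two losses coincide**. We write $\Delta_{\rm ce}(h)$ and $\Delta_{\rm mar}(h)$ for the excess of each loss over its infimum among all models.

### 3.1 Trade-Off Guarantee for the Margin Loss

We first turn the confidence property into a number.

**Definition 1.** For $\lambda\in(0,1]$, let $\mu_\lambda=\frac{1-\lambda}{1+\lambda}$. The *confidence risk* of a model $h(\cdot)$ is
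$$J_\lambda(h)=\mathbb P[M_h<-\mu_\lambda]+\lambda\,\mathbb P[M_h\le\mu_\lambda].$$

The first term counts examples on which $h(\cdot)$ can be made confidently wrong. The second counts those on which it fails to stay confidently right. For $\lambda=2\alpha-1$, the threshold $\mu_\lambda$ is exactly the margin $\frac{1-\alpha}{\alpha}$ of Bai et al. (2023).

**Lemma 2.** *Let $\alpha\in(\frac12,1]$, $\mu=\frac{1-\alpha}\alpha$, and $r\in[0,\epsilon]$. Then*
$$R_r(f^\alpha)\le R_r(g)+\mathbb P[M_h<-\mu],\qquad R_\epsilon(f^\alpha)\le\mathbb P[M_h\le\mu].$$

**Proof.** At $x'\in B_\epsilon(X)$, the score of $Y$ in (2) exceeds that of $i\ne Y$ by
$$\alpha\big[h_Y(x')-h_i(x')+\mu\,\mathbb I(g(x')=Y)-\mu\,\mathbb I(g(x')=i)\big].$$
If $M_h\ge-\mu$ and $g(x')=Y$, this is nonnegative, and the tie rule gives $f^\alpha(x')=Y$. If $M_h>\mu$, it is positive whatever $g(x')$ is. ∎

The second inequality restates Lemma 2 of Bai et al. (2023). Together, the two reduce our task to bounding $J_\lambda(h)$. For a single $\lambda$, all that matters is where $h(\cdot)$ commits to a class and where it defers to $g(\cdot)$.

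**Definition 3.** A *selector* is a model $s(\cdot)$ with values in $\{e_1,\dots,e_c,u\}$. It *abstains* where $s(x)=u$. For selectors $s$ and $s'$, the selector $s\wedge s'$ equals $e_i$ where both equal $e_i$. The selector $s\vee s'$ equals $e_i$ where one equals $e_i$ and the other equals $e_i$ or $u$. Both abstain at all remaining points.

For a selector, $M_s=1$ if $s\equiv e_Y$ on $B_\epsilon(X)$, and $M_s=-1$ if $s$ commits to a wrong class somewhere in this ball. Otherwise $M_s=0$. The values $1$, $0$, and $-1$ contribute $0$, $\lambda$, and $1+\lambda$ to $J_\lambda(s)$, respectively.

**Lemma 4.** *If $0<\lambda\le\lambda'\le1$, then all selectors $s,s'$ satisfy*
$$J_\lambda(s\wedge s')+J_{\lambda'}(s\vee s')\le J_\lambda(s)+J_{\lambda'}(s').$$

**Proof.** We compare the contributions of a single example. The margin bounds in the second and third columns follow directly from Definition 3.

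| $M_s,M_{s'}$ in either order | $M_{s\wedge s'}\ge$ | $M_{s\vee s'}\ge$ | left side $\le$ | right side $\ge$ |
|---|---|---|---|---|
| $1,\ 1$ | $1$ | $1$ | $0$ | $0$ |
| $1,\ 0$ | $0$ | $1$ | $\lambda$ | $\lambda$ |
| $0,\ 0$ | $0$ | $0$ | $\lambda+\lambda'$ | $\lambda+\lambda'$ |
| $1,\ -1$ | $0$ | $0$ | $\lambda+\lambda'$ | $\lambda+1$ |
| $0,\ -1$ | $0$ | $-1$ | $1+\lambda+\lambda'$ | $1+\lambda+\lambda'$ |
| $-1,\ -1$ | $-1$ | $-1$ | $2+\lambda+\lambda'$ | $2+\lambda+\lambda'$ |

Taking expectations proves the claim. ∎

Intuitively, Lemma 4 says that good selectors for different values of $\lambda$ never need to contradict each other. They can therefore be stacked into the confidence levels of a single model.

**Theorem 5.** *Let $\varphi:\mathbb R^d\to\mathbb R^D$ be any Borel feature map, and let $\mathcal H$ consist of all models that are Borel functions of $\varphi$. Set $J^*_\lambda=\inf_{\mathcal H}J_\lambda$. Then every $h\in\mathcal H$ satisfies*
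$$L_{\rm mar}(h)-\inf_{\mathcal H}L_{\rm mar}=\int_0^1\frac{J_\lambda(h)-J_\lambda^*}{\lambda(1+\lambda)}\,d\lambda.\tag{3}$$
*Moreover, $h$ minimizes $L_{\rm mar}$ over $\mathcal H$ if and only if it minimizes $J_\lambda$ over $\mathcal H$ for every $\lambda\in(0,1]$.*

**Proof.** For $M\in[-1,1]$,
$$-\ln\frac{1+M}2=\int_M^1\frac{dt}{1+t}=\int_0^1\Big[\frac{\mathbb I(M<-\mu)}{1-\mu}+\frac{\mathbb I(M\le\mu)}{1+\mu}\Big]d\mu.$$
Substituting $\mu=\mu_\lambda$ and taking expectations gives $L_{\rm mar}(h)=\int J_\lambda(h)\,d\nu$, where $d\nu=\frac{d\lambda}{\lambda(1+\lambda)}$. Always abstaining shows that $J^*_\lambda\le\lambda$, so $\int J_\lambda^*\,d\nu$ is finite. To prove (3), it remains to find models in $\mathcal H$ whose loss approaches this integral.

The infimum $J^*_\lambda$ is unchanged if we restrict it to selectors in $\mathcal H$. Indeed, given $h\in\mathcal H$, let $s(x)=e_i$ where $m_h(x,i)>\mu_\lambda$, and abstain elsewhere. Then $M_h>\mu_\lambda$ implies $M_s=1$. Since $m_h(x,y)\le-m_h(x,i)$ for $i\ne y$, the event $M_s=-1$ implies $M_h<-\mu_\lambda$. Hence $J_\lambda(s)\le J_\lambda(h)$.

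Fix $N\ge2$ and let $\lambda_k=k/N$. For $1\le k<N$, choose a selector $t_k\in\mathcal H$ with $J_{\lambda_k}(t_k)\le J^*_{\lambda_k}+N^{-2}$. Set $s_{N-1}=t_{N-1}$ and, going downward, $s_k=t_k\wedge s_{k+1}$. Since $t_k\vee s_{k+1}\in\mathcal H$, Lemma 4 gives
$$J_{\lambda_k}(s_k)-J^*_{\lambda_k}\le N^{-2}+J_{\lambda_{k+1}}(s_{k+1})-J^*_{\lambda_{k+1}}.$$
Thus $J_{\lambda_k}(s_k)\le J^*_{\lambda_k}+1/N$ for all $k$. Furthermore, $s_k(x)=e_i$ implies $s_{k+1}(x)=e_i$.

Define $\hat h(x)=\mu_{\lambda_k}s_k(x)+(1-\mu_{\lambda_k})u$, where $k$ is the first index at which $s_k(x)\ne u$. If there is none, set $\hat h(x)=u$. This model belongs to $\mathcal H$ and takes finitely many values. For $\lambda\le\lambda_1$, we have $J_\lambda(\hat h)=\lambda$.

For $\lambda\in(\lambda_k,\lambda_{k+1}]$, the margin $m_{\hat h}(x,y)$ exceeds $\mu_\lambda$ exactly when $s_k(x)=e_y$. It is below $-\mu_\lambda$ exactly when $s_k(x)\notin\{e_y,u\}$. Since $J^*_\lambda$ is nondecreasing in $\lambda$,
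$$J_\lambda(\hat h)=J_\lambda(s_k)\le J_{\lambda_k}(s_k)+\tfrac1N\le J_\lambda^*+\tfrac2N.$$
Integrating yields $L_{\rm mar}(\hat h)\le\int J^*_\lambda\,d\nu+\frac{1+2\ln N}N$. Letting $N\to\infty$ proves (3).

Finally, $J_\lambda(h)$ is left-continuous in $\lambda$. The function $J^*_\lambda$ is continuous, being an infimum over selectors of affine functions with slopes in $[0,1]$. So the integrand in (3) vanishes almost everywhere only if it vanishes on all of $(0,1]$. ∎

Next, we connect selectors to arbitrary classifiers.

**Lemma 6.** *For every classifier $f(\cdot)$, there is a selector $s(\cdot)$ with $J_\lambda(s)\le R_0(f)+\lambda R_{2\epsilon}(f)$ for all $\lambda\in(0,1]$.*

**Proof.** Let $E_i=\{x:f\equiv i\text{ on }B_{2\epsilon}(x)\}$. By inner regularity, there is a $\sigma$-compact set $K_i\subseteq E_i$ with $\mathbb P[X\in E_i\setminus K_i]=0$. The sets $A_i=K_i+B_\epsilon(0)$ are $\sigma$-compact, hence Borel. They are disjoint because $f\equiv i$ on $A_i$. Let $s=e_i$ on $A_i$, and abstain elsewhere.

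If $X\in K_Y$, then $M_s=1$, so $\mathbb P[M_s\le0]\le R_{2\epsilon}(f)$. If $B_\epsilon(X)$ meets $A_i$, then $X$ is within $2\epsilon$ of a point of $K_i$, which forces $f(X)=i$. Hence $\mathbb P[M_s=-1]\le R_0(f)$. ∎

**Theorem 7.** *Let $c\ge2$, and let $g(\cdot)$ be any classifier. If $h(\cdot)$ minimizes $L_{\rm mar}$, then for all $\alpha\in(\frac12,1]$ and $r\in[0,\epsilon]$,*
$$R_r(f^\alpha)+(2\alpha-1)R_\epsilon(f^\alpha)\le R_r(g)+\mathrm{OPT}_{2\alpha-1}(2\epsilon).\tag{4}$$
*For an arbitrary model $h(\cdot)$ and every $\lambda\in(0,1]$,*
$$\inf_\alpha T_\lambda(f^\alpha)\le R_0(g)+\mathrm{OPT}_\lambda(2\epsilon)+\sqrt{8\lambda\,\Delta_{\rm mar}(h)}.\tag{5}$$

**Proof.** Apply Theorem 5 with $\varphi(x)=x$. By Lemma 6, $J^*_\lambda\le\mathrm{OPT}_\lambda(2\epsilon)$. A minimizer has $J_\lambda(h)=J^*_\lambda$ for every $\lambda$, so (4) follows from Lemma 2.

For (5), we may assume $0<\Delta_{\rm mar}(h)<\infty$. Set $\tau=\sqrt{2\lambda\Delta_{\rm mar}(h)}$. If $\tau\ge\lambda$, take $\alpha=0$, which gives $T_\lambda(f^0)\le R_0(g)+\tau$. Otherwise, the interval $(\lambda-\tau,\lambda]$ has $\nu$-measure at least $\tau/(2\lambda)$. By (3), it contains some $\lambda'$ with $J_{\lambda'}(h)\le J^*_{\lambda'}+\tau$. For $\alpha=\frac{1+\lambda'}2$, Lemma 2 gives
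$$T_\lambda(f^\alpha)\le T_{\lambda'}(f^\alpha)+\tau\le R_0(g)+J^*_{\lambda'}+2\tau\le R_0(g)+\mathrm{OPT}_\lambda(2\epsilon)+2\tau.\qquad∎$$

Setting $r=0$ in (4) gives (1). The case $r>0$ shows that the guarantee extends to small perturbations for as long as $g(\cdot)$ withstands them.

The two errors can also be bounded separately. Given any classifier $f(\cdot)$ with $R_0(f)>0$, choose $\lambda=2\alpha-1=R_0(f)/R_{2\epsilon}(f)$. A minimizer then has $J_\lambda(h)\le2R_0(f)$, and Lemma 2 gives
$$R_0(f^\alpha)\le R_0(g)+2R_0(f),\qquad R_\epsilon(f^\alpha)\le2R_{2\epsilon}(f).$$

Global optimality is more than the proof needs. To compete with one particular $f(\cdot)$, take $s(\cdot)$ from Lemma 6 and use $\varphi=(h,s)$ in Theorem 5. It then suffices that no function of $h(x)$ and $s(x)$ has a smaller loss than $h(\cdot)$.

A soft standard model changes only the term $R_0(g)$ in (1). Write $m_g$ and $m_h$ for the margins at a clean example. If $m_h\ge-\mu$, the soft mixture can err on this example only when $\mu m_g\le-m_h\le\mu$. The set of such $\mu\in(0,1)$ has length at most $1-m_g$. Hence $R_0(g)$ is replaced by a term whose average over $\mu\in(0,1)$ is at most $\mathbb E[1-m_g]$.

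### 3.2 Trade-Off Guarantee for the Cross-Entropy

For two classes, Theorem 7 is already a statement about ordinary AT. For more classes, ordinary AT satisfies a weaker inequality.

**Theorem 8.** *Let $c\ge3$ and $\rho=1+\frac12\sqrt{\max\{c-1,4\}}$. For every classifier $g(\cdot)$, model $h(\cdot)$, and $\lambda\in(0,1]$,*
$$\inf_\alpha T_\lambda(f^\alpha)\le R_0(g)+\rho\Big(\mathrm{OPT}_\lambda(2\epsilon)+4\sqrt{\Delta_{\rm ce}(h)}\Big).$$

Appendix A contains the proof. It shows that if no mixing weight performs well, then an explicit reweighting of the probabilities of $h(\cdot)$ lowers the cross-entropy.

## 4 Worst-Case Examples

We now show that the factor in Theorem 8 and the radius in Theorem 7 are both necessary. The examples apply to every *combining rule*, meaning every classifier of the form $x\mapsto F(g(x),h(x))$. The map $F$ may be chosen with full knowledge of the distribution. This covers all values of $\alpha$ and all nonlinear transformations of the two outputs.

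### 4.1 The Influence of the Number of Classes

**Theorem 9.** *Let $c\ge3$, $p\in[1,\infty]$, and $\kappa<\frac12(1+\sqrt{c-1})$. There exist $\lambda\in(0,1)$ and a finitely supported distribution on $\mathbb R^{c-1}\times[c]$ without label noise such that $L_{\rm ce}$ has a minimizer and*
$$T_\lambda\big(F(g,h)\big)>\kappa\,\mathrm{OPT}_\lambda(2\epsilon)$$
*for every minimizer $h(\cdot)$, every $g(\cdot)$ with $R_0(g)=0$, and every combining rule $F$.*

**Proof.** Let $n=c-1$. Choose unit vectors $v_1,\dots,v_n\in\mathbb R^n$ with $\|2v_i-v_j\|_p>2$ for $i\ne j$. We can take $v_i=e_i$ if $p<\infty$, and $v_i=2e_i-(1,\dots,1)$ if $p=\infty$.

Fix small $q,\zeta>0$ with $nq<1$, and set $\lambda=q\sqrt n$. The support is listed below, with $i$ ranging over $[n]$. We leave the weights unnormalized, since normalization does not affect ratios.

| point | label | weight | target |
|---|---|---|---|
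| $0$ | $c$ | $1-nq$ | $1-nq$ |
| $\epsilon v_i$ | $i$ | $(1+\zeta)q$ | $q$ |
| $2\epsilon v_i$ | $c$ | $\zeta(1-q)$ | $1-q$ |
| $a_i$ | $i$ | $q/\sqrt n$ | $q$ |
| $a_i+\epsilon v_i$ | $c$ | $(1-q)/\sqrt n$ | $1-q$ |

We call the first three rows the *star*. The points $a_i$ are placed so that each pair $\{a_i,a_i+\epsilon v_i\}$ is more than $2\epsilon$ away from all other support points.

*The minimizers.* Let $\pi=(q,\dots,q,1-nq)$ and $\pi^i=qe_i+(1-q)e_c$, and write $H(\pi,\pi')=-\sum_j\pi_j\ln\pi'_j$. An attacker can move weight $q$ from each $\epsilon v_i$ to the origin, move $2\epsilon v_i$ to $\epsilon v_i$, and move $a_i+\epsilon v_i$ to $a_i$. Therefore,
$$L_{\rm ce}(h)\ge H(\pi,h(0))+\zeta\sum_iH(\pi^i,h(\epsilon v_i))+\frac1{\sqrt n}\sum_iH(\pi^i,h(a_i)).\tag{6}$$
By Gibbs' inequality, the right side is smallest exactly when $h(0)=\pi$ and $h(\epsilon v_i)=h(a_i)=\pi^i$ for all $i$.

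Some model has $L_{\rm ce}$ equal to this smallest value. At each $x$, give class $j$ the largest target among support points of label $j$ in $B_\epsilon(x)$, or zero if there is none. We check that these numbers sum to at most one. If the ball contains $2\epsilon v_i$ or a point of the $i$th pair, then only the labels $i$ and $c$ occur, and the sum is at most $q+(1-q)$. Otherwise the sum is at most $nq+(1-nq)$. Give the remaining probability to class $c$.

In this model, every support point keeps its target probability under attack, so the loss is at most the smallest value of the right side of (6). Consequently, every minimizer satisfies $h(\epsilon v_i)=h(a_i)=\pi^i$.

*The cost of any combining rule.* Since also $g(\epsilon v_i)=g(a_i)=i$, the rule predicts the same class at $\epsilon v_i$ and $a_i$. There are two cases for each $i$.

1. The class is $c$. Both points are then clean errors, at a cost of at least $q+q/\sqrt n$.
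2. The class is not $c$. Then $a_i+\epsilon v_i$ is a robust error, at a cost of $\lambda(1-q)/\sqrt n=q(1-q)$. The origin is also a robust error.

If the first case holds for all $i$, the total cost is at least $q(n+\sqrt n)$. Otherwise, each $i$ costs at least $q(1-q)$, and the origin adds $q\sqrt n(1-nq)$. Either way,
$$T_\lambda\big(F(g,h)\big)\ge q(n+\sqrt n)(1-nq).$$

*The optimal cost.* Let $f(\epsilon v_i)=i$, and let $f=c$ everywhere else. Its clean errors are the points $a_i$, of total weight $q\sqrt n$. Its other errors at radius $2\epsilon$ lie in the star, which has weight $1+n\zeta$. Thus
$$\mathrm{OPT}_\lambda(2\epsilon)\le(1+\lambda)q\sqrt n+\lambda(1+n\zeta)=q\sqrt n\,(2+\lambda+n\zeta).$$
The ratio of the two bounds tends to $\frac12(1+\sqrt n)$ as $q,\zeta\to0$. ∎

Intuitively, protecting the center of the star sacrifices $c-1$ minority classes, whereas protecting a pair sacrifices only one. The cross-entropy reports the same probabilities at the minority points in both situations, so no later processing can tell them apart. For $c\ge5$, Theorems 8 and 9 place the worst-case factor between $\frac12+\frac12\sqrt{c-1}$ and $1+\frac12\sqrt{c-1}$.

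### 4.2 The Influence of the Comparison Radius

**Theorem 10.** *Let $c=2$ and $d=1$. For every $\kappa>0$, there exist $\lambda\in(0,1)$, a three-point distribution, and a classifier $g(\cdot)$ with $R_0(g)=0$ such that $L_{\rm ce}=L_{\rm mar}$ has a minimizer and*
$$T_\lambda\big(F(g,h)\big)>\kappa\,\mathrm{OPT}_\lambda(r)$$
*for every minimizer $h(\cdot)$, every combining rule $F$, and every $r<2\epsilon$.*

**Proof.** Fix a small $q>0$ and let $\lambda=q$. Give the points $0$, $2\epsilon$, and $3\epsilon$ the labels $1$, $2$, and $1$, with unnormalized weights $1-q$, $q(1+q)$, and $q(1-q)$. Let $g=2$ on $[\epsilon,2\epsilon]$ and $g=1$ elsewhere.

Move the first point and weight $q$ of the second to $\epsilon$, and move the third point to $2\epsilon$. With $\pi=(1-q,q)$, this shows that
$$L_{\rm ce}(h)\ge H(\pi,h(\epsilon))+qH(\pi,h(2\epsilon)).$$
The constant model $\pi$ has loss equal to the smallest value of the right side. Hence every minimizer has $h(\epsilon)=h(2\epsilon)=\pi$, and every combining rule predicts the same class at $\epsilon$ and $2\epsilon$.

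Predicting class 1 makes $2\epsilon$ a clean error, and predicting class 2 makes $0$ a robust error. So $T_\lambda(F(g,h))\ge q(1-q)$. On the other hand, the classifier that predicts class 2 only at $2\epsilon$ has no clean errors and is robust at $0$ for every $r<2\epsilon$. Thus $\mathrm{OPT}_\lambda(r)\le2q^2$, and the ratio diverges as $q\to0$. ∎

## 5 Conclusions

For two classes, the confidence property behind the mixed classifier follows from the AT objective. One optimally trained robust model, mixed with an accurate one, matches the best trade-off at twice the attack radius for every exchange rate $\lambda\in(0,1]$. With $c$ classes, the cross-entropy loses a worst-case factor of $\frac12\sqrt c+O(1)$, which no transformation of the outputs can recover. The logarithmic loss on the robust margin removes this factor. Whether it also improves mixtures of trained networks is an empirical question that we have not tested.

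## Appendix A. Proof of Theorem 8

Like the calibration argument of Błasiok et al. (2023), the proof tests near-optimality against an explicit modification of the model. Our modification is monotone in each class probability, which lets it pass through the infimum over attacks.

Write $\Delta=\Delta_{\rm ce}(h)$, which we may assume is finite. Set
$$n=\max\{c-1,4\},\qquad\theta=\frac{2\lambda}{(1+\lambda)\sqrt n}\le\frac12,\qquad Q=\inf_{x'\in B_\epsilon(X)}h_Y(x').$$
Then $\rho=1+\sqrt n/2$ and $\lambda/\theta=(1+\lambda)(\rho-1)$.

**Step 1: a random mixing weight.** Draw $t$ uniformly from $(0,\theta)$, and take $\alpha=\frac1{2(1-t)}$, so that $\mu=\frac{1-\alpha}\alpha=1-2t$. Since $M_h\ge2Q-1$, the event $M_h<-\mu$ implies $Q<t$, and $M_h\le\mu$ implies $Q\le1-t$. Averaging Lemma 2 over $t$ gives
$$\inf_\alpha T_\lambda(f^\alpha)\le R_0(g)+\mathbb E[\psi(Q)],\qquad\psi(q)=\Big(1-\frac q\theta\Big)_++\lambda\min\Big\{1,\frac{1-q}\theta\Big\}.\tag{7}$$
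Note that $0\le\psi\le1+\lambda$ on $[0,1]$.

**Step 2: an inequality on the simplex.** Let $\pi$ be a probability vector, and let $\gamma=1-\max_i\pi_i$. We claim that
$$\sum_i\pi_i\psi(\pi_i)\le\rho\min\{\lambda,(1+\lambda)\gamma\}.\tag{8}$$

Each term $\pi_i(1-\pi_i/\theta)_+$ is at most $\theta/4$, and at most $(1+\lambda)n$ of these terms are nonzero. If $\lambda\ge1/n$, the count holds because $c\le n+1$. If $\lambda<1/n$, then $\theta<\frac1{n+1}\le\max_i\pi_i$, so the term of the largest coordinate vanishes. Hence
$$\sum_i\pi_i\psi(\pi_i)\le\frac{(1+\lambda)n\theta}4+\lambda=\rho\lambda.$$

It remains to treat the case $(1+\lambda)\gamma<\lambda$. Here $\max_i\pi_i>\frac12\ge\theta$, so the largest coordinate contributes at most $\lambda\gamma/\theta=(\rho-1)(1+\lambda)\gamma$. The other coordinates contribute at most $(1+\lambda)\gamma$ in total. This proves (8).

**Step 3: a competing model.** Let $s(\cdot)$ be any selector. Define $b_i(x)$ to be $0$ if $s(x)=e_i$, to be $\lambda$ if $s(x)=u$, and to be $1+\lambda$ otherwise. The sum $\sum_ih_i(x)b_i(x)$ equals either $\lambda$ or $(1+\lambda)(1-h_j(x))$ for some $j$. Therefore, (8) gives
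$$\sum_ih_i(x)\big[\psi(h_i(x))-\rho b_i(x)\big]\le0\quad\text{for all }x.\tag{9}$$

For $0<\eta\le\frac1{4\rho}$, $q\in[0,1]$, and $b\in[0,2]$, let
$$G(q,b)=q\big[1+\eta(\psi(q)-\rho b)\big].$$
Since $|\psi(q)-\rho b|\le2\rho$, the bracket is at least $\frac12$. The function $G$ is nonincreasing in $b$. It is also nondecreasing in $q$. Indeed, $\psi$ is continuous and piecewise linear with $|q\psi'(q)|\le1+\lambda/\theta\le2\rho$, so $\partial_qG\ge\frac12-2\rho\eta\ge0$ away from the breakpoints.

By (9), the nonnegative numbers $G(h_i(x),b_i(x))$ sum to at most one. Giving the missing probability to class 1 produces a model $\tilde h(\cdot)$ with $\tilde h_i(x)\ge G(h_i(x),b_i(x))$ for all $i$ and $x$.

**Step 4: comparing the losses.** Let $\beta=\max_{x'\in B_\epsilon(X)}b_Y(x')$, so that $\mathbb E[\beta]=J_\lambda(s)$, and let $Z=\psi(Q)-\rho\beta$. The monotonicity of $G$ gives
$$\inf_{x'\in B_\epsilon(X)}\tilde h_Y(x')\ge G(Q,\beta)=Q(1+\eta Z).$$
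Using $|Z|\le2\rho$ and $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, we obtain
$$\Delta\ge L_{\rm ce}(h)-L_{\rm ce}(\tilde h)\ge\mathbb E[\ln(1+\eta Z)]\ge\eta\,\mathbb E[Z]-4\rho^2\eta^2.$$

If $0<\Delta\le\frac14$, the choice $\eta=\sqrt\Delta/(2\rho)$ yields $\mathbb E[Z]\le4\rho\sqrt\Delta$. The same bound follows for $\Delta=0$ by letting $\eta\to0$, and for $\Delta>\frac14$ from $Z\le2$. Thus
$$\mathbb E[\psi(Q)]\le\rho\big(J_\lambda(s)+4\sqrt\Delta\big).$$
By Lemma 6, the infimum of $J_\lambda(s)$ over selectors is at most $\mathrm{OPT}_\lambda(2\epsilon)$. Substituting into (7) proves the theorem. ∎
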